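# Local identification of generic crossing fiber bundles from $2k+1$ diffusion gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion weighted imaging experiment can be improved by adding gradients or by adding voxels. We determine how far the second can replace the first where $k\ge2$ fiber bundles cross. We use the multi-tensor model with known diffusivities, assume that fibers are conserved, and allow any $r$ pairwise nonparallel gradients. A single voxel requires $r\ge3k$. We prove that the threshold for the signal field is $2k+1$.

If $r\ge2k+1$, the signals on an open set determine a generic smooth configuration there, among all smooth configurations of at most $k$ bundles and without boundary information. If $r\ge2k+2$, the inversion is locally Lipschitz stable near a generic configuration, and the local minimax rate under Rician noise of fixed, known level is that of ordinary nonparametric regression. If $r\le2k$, generic analytic configurations are not locally identifiable. If $r\le2k-1$, the fibers near a generic point can be reconnected in any sufficiently small flux-preserving way without changing any signal.

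## 1. Introduction

Diffusion weighted imaging (DWI) records, in every voxel of the brain, the attenuation of the magnetic resonance signal along $r$ diffusion gradients. Its main use is to reconstruct white matter fiber tracts. Diffusion tensor imaging [Basser, Mattiello and LeBihan (1994)] gives one direction per voxel, but much of the white matter contains several crossing bundles. Each has a direction and a volume fraction, so $k$ bundles give $3k$ unknowns per voxel.

There are two ways to learn more about these unknowns. The first is to increase $r$. The second is to refine the voxel grid and combine neighboring voxels. Yu, Zhang, Alexander and Davidson (2013) developed the second for deciding whether a voxel contains any fiber, with an asymptotic theory in which $r$ stays fixed. They closed by contrasting the two ways, and by suggesting that local information might also reveal the number of intersecting bundles. This raises a basic question: with a given set of gradients, what can spatial resolution recover, and what can it never recover?

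In this paper we answer the question for generic configurations, assuming that the diffusivities are known and that fibers neither end nor change caliber in the area studied. The answer is the same for every scheme of pairwise nonparallel gradients, whatever their arrangement and $b$-factors.

| Gradients | Conclusion for generic configurations of $k$ bundles |
|---|---|
| $r\ge 2k+2$ | Local Lipschitz stability and the regression rate (Theorems 2 and 3) |
| $r\ge 2k+1$ | Identification among all smooth configurations of at most $k$ bundles (Theorem 1) |
| $r\le 2k$ | Analytic configurations are not locally identified (Theorem 4) |
| $r\le 2k-1$ | Small changes of connections can be hidden in a small ball (Theorem 5) |

Unlimited spatial resolution thus replaces about one third of the gradients, and no more.

Section 2 reviews the background. Section 3 formulates the model and Section 4 describes an estimator. Section 5 states the theoretical properties, which Section 6 discusses. All proofs are in the Appendix.

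## 2. Background

### 2.1. From DWI to fiber bundles

Let $g_1,\dots,g_r$ be unit gradients with $b$-factors $b_1,\dots,b_r$. Suppose a voxel contains $k$ bundles with unit directions $n_a$ and volume fractions $f_a$, and that the rest of it is isotropic. In the multi-tensor model [Tuch et al. (2002)], the $i$th attenuation is

$$
E_i=\Big(1-\sum_{a=1}^k f_a\Big)e^{-b_i\lambda_0}+\sum_{a=1}^k f_a\exp\{-b_i\lambda_\perp-b_i(\lambda_\parallel-\lambda_\perp)(g_i\cdot n_a)^2\}. \tag{2.1}
$$

The case $\lambda_\perp=0$, $\lambda_0=\lambda_\parallel$ is the ball-and-stick model [Behrens et al. (2007)]. We treat the diffusivities as known, as spherical deconvolution treats its response function [Tournier et al. (2004)].

### 2.2. Single-voxel methods

Scherrer and Warfield (2010) showed that unrestricted tensors and fractions cannot be separated with one $b$-factor. Wong et al. (2016) gave a parametrization in which the directions are identifiable, and smoothed the voxelwise estimates afterwards. Koltchinskii, Sakhanenko and Cai (2007) studied integral curves of a vector field observed with noise. In such approaches the directions are already determined pointwise, and neighboring voxels serve to reduce noise.

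For (2.1), pointwise determination needs $r\ge3k$. By invariance of domain, a continuous map from an open subset of $\mathbb R^{3k}$ to $\mathbb R^r$ is never injective when $r<3k$.

### 2.3. Spatial information and conservation of fibers

Reisert and Kiselev (2011) introduced fiber continuity as a prior, and Hohage and Rügge (2014) analyzed a related penalty as a regularization method. The closest earlier idea is due to Reisert et al. (2013), who used a conservation equation to infer fiber densities. Conservation is also implicit in methods that give each streamline a constant weight [Smith et al. (2013), Daducci et al. (2015)]. Recent work fits spatial neural fields to crossing fibers [Saunders et al. (2026)]. On the negative side, Maier-Hein et al. (2017) documented many false connections in tractography. These works do not determine how many gradients identify $k$ conserved bundles.

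## 3. Statistical model on local fiber bundles

The following condition is assumed throughout.

**Condition A.** We have $k\ge2$. The gradients are pairwise nonparallel. The constants $b_i>0$, $\lambda_0>0$ and $\lambda_\parallel>\lambda_\perp\ge0$ are known.

Represent bundle $a$ by the vector field $v_a(x)=f_a(x)n_a(x)$. Its integral curves are the fibers, and its flux through a surface is the total cross section of the fibers passing through. Conservation of fibers means

$$
\operatorname{div}v_a=0,\qquad a=1,\dots,k. \tag{3.1}
$$

A *configuration* is a tuple $\mathbf v=(v_1,\dots,v_k)$ satisfying (3.1). Its fields may vanish or be parallel, so configurations with fewer bundles are included. A *relabeling* permutes the fields and changes some of their signs.

Put $\kappa_i=b_i(\lambda_\parallel-\lambda_\perp)>0$ and $c_i=e^{-b_i(\lambda_0-\lambda_\perp)}>0$. Define $h:\mathbb R^3\to\mathbb R^r$ by $h(0)=0$ and

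$$
h_i(v)=|v|\big[\exp\{-\kappa_i(g_i\cdot v)^2/|v|^2\}-c_i\big].
$$

Then (2.1) becomes

$$
E_i(x)=e^{-b_i\lambda_\perp}\{c_i+S_i[\mathbf v](x)\},\qquad S[\mathbf v](x)=\sum_{a=1}^k h(v_a(x)). \tag{3.2}
$$

We call $S[\mathbf v]$ the *signal*. It is unchanged by relabeling.

For estimation, divide a closed cube $Q$ into $N$ equal cubic voxels with centers $x_j$. We observe the Rician magnitudes

$$
Y_{ij}=\sqrt{\{E_i(x_j)+\sigma\varepsilon_{ij}\}^2+(\sigma\varepsilon'_{ij})^2}, \tag{3.3}
$$

where the errors are independent standard normal variables and $\sigma>0$ is known. Both $r$ and $\sigma$ stay fixed as $N\to\infty$.

## 4. Reconstruction based on neighboring voxels

Fix a smoothness $s>0$ and a class $\mathcal C$ of configurations on $Q$ that is compact in the uniform norm. The estimator is computed in three steps.

(i) Estimate $E_i^2$ from the values $Y_{ij}^2-2\sigma^2$ by local polynomial regression of degree $\lfloor s\rfloor$, with bandwidth of order $N^{-1/(2s+3)}$.

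(ii) Take the square root of the positive part and solve (3.2) for the signal. Call the result $\widehat S$.

(iii) Let $\widehat{\mathbf v}$ be a measurable minimizer of $\|S[\mathbf v']-\widehat S\|_{L^2(Q)}$ over $\mathbf v'\in\mathcal C$.

**Remark 1.** Neighboring voxels enter twice. In step (i) they reduce noise. In step (iii) they are tied together by (3.1), which supplies the information that each voxel lacks when $r<3k$.

## 5. Theoretical properties

Some configurations must be excluded. Constant fields satisfy (3.1), so for them the obstruction of Section 2.2 remains.

Set $m=9k+1$. Let $J$ be the vector space of polynomial configurations of degree at most $m$. Write $j_x\mathbf v\in J$ for the Taylor polynomial of $\mathbf v(x+\cdot)$ at the origin. All the theorems refer to one **closed set $\mathcal B\subset J$ of Lebesgue measure zero**, whose existence is part of the assertion. It depends only on the quantities in Condition A. It contains every element whose $k$ constant terms fail to be nonzero and pairwise nonparallel. We call $\mathbf v$ *regular at $x$* if $j_x\mathbf v\notin\mathcal B$.

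Regularity is generic. For any $C^m$ configuration $\mathbf v$ and almost every $\mathbf p\in J$, the configuration $\mathbf v+\mathbf p$ is regular on an open set of full measure. This follows from Fubini's theorem, since $\mathbf p\mapsto j_x\mathbf p$ is a linear automorphism of $J$.

**Theorem 1.** *Assume Condition A and $r\ge2k+1$. Let $\mathbf v$ be a $C^m$ configuration on an open set $\Omega$, regular on a dense subset. If $\mathbf v'$ is any $C^m$ configuration with $S[\mathbf v']=S[\mathbf v]$ on $\Omega$, then $\mathbf v'(x)$ is a relabeling of $\mathbf v(x)$ for every $x\in\Omega$. If $\Omega$ is connected and the $v_a$ are everywhere nonzero and pairwise nonparallel, the relabeling does not depend on $x$.*

The competitor $\mathbf v'$ need not be regular or close to $\mathbf v$, and $\Omega$ may be arbitrarily small. In particular, the number of bundles is identified as the smallest number that reproduces the signal.

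One more gradient makes the problem well posed.

**Theorem 2.** *Assume Condition A and $r\ge2k+2$. Let $\mathbf v^\circ$ be a $C^\infty$ configuration near $Q$, regular at every point of $Q$. There are $\epsilon_0,C>0$ such that*

$$
\|\mathbf v-\mathbf v'\|_{L^2(Q)}\le C\,\|S[\mathbf v]-S[\mathbf v']\|_{L^2(Q)} \tag{5.1}
$$

*for all measurable $\mathbf v,\mathbf v'$ that are uniformly within $\epsilon_0$ of $\mathbf v^\circ$ and satisfy (3.1) inside $Q$ in the sense of distributions.*

Let $\mathcal H$ be the class of configurations on $Q$ with Hölder $C^s$ norm at most $L$, where $L>\|\mathbf v^\circ\|_{C^s}$. Let $\mathcal H_\epsilon$ consist of its members uniformly within $\epsilon$ of $\mathbf v^\circ$. Write $d$ for the $L^2(Q)$ distance minimized over relabelings.

**Theorem 3.** *Assume the conditions of Theorem 2, model (3.3), and $\sum_a|v_a^\circ|<1$ on $Q$. For every $s>0$ and all sufficiently small $\epsilon>0$, as $N\to\infty$,*

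$$
\inf_{\widetilde{\mathbf v}}\ \sup_{\mathbf v\in\mathcal H_\epsilon}\mathbb E\,d(\widetilde{\mathbf v},\mathbf v)^2\asymp N^{-2s/(2s+3)}.
$$

*The estimator of Section 4 attains this rate with $\mathcal C=\mathcal H_\epsilon$. If $s>m$, it also does so with $\mathcal C=\mathcal H$, which uses no knowledge of $\mathbf v^\circ$.*

This is the rate for a directly observed regression function of three variables [Stone (1982)]. Separating the bundles therefore costs only a constant factor, even when no single voxel determines them.

**Remark 2.** For $k\in\{2,3\}$, (5.1) fails when $r=2k+1$. The derivative of the single-voxel map then has a kernel of dimension at least $k-1$. This kernel contains a nonzero tuple $(\delta_a)$ whose members have a common real unit normal $\xi$; for $k=3$, use that a real binary cubic has a real zero. Small multiples of $\operatorname{curl}\{\chi(x)\cos(\tau\xi\cdot x)\,\xi\times\delta_a\}$, with $\chi$ of small support and $\tau$ large, give perturbations that violate (5.1).

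The next theorem shows that $2k+1$ cannot be lowered.

**Theorem 4.** *Assume Condition A and $r\le2k$. Let $\mathbf v$ be a real analytic configuration, regular at $x_0$. There are analytic configurations $\mathbf v'$, each with $S[\mathbf v']=S[\mathbf v]$ on a neighborhood of $x_0$, such that $\mathbf v'(x_0)$ is arbitrarily close to $\mathbf v(x_0)$ but is not a relabeling of it.*

Polynomials are analytic, so no generic condition on finitely many derivatives restores Theorem 1 when $r\le2k$.

With one gradient fewer, the connections themselves are undetermined. Near a regular point we can write $v_a=\nabla\alpha_a\times\nabla\beta_a$. The pair $u_a=(\alpha_a,\beta_a)$ is constant along fibers and serves as a *label* for them. Area in the label plane equals flux.

**Theorem 5.** *Assume Condition A and $r\le2k-1$. Let $\mathbf v$ be a $C^\infty$ configuration, regular at $x_0$. For every sufficiently small open ball $U$ centered at $x_0$ there are closed discs $\Delta_a$ centered at $u_a(x_0)$ with the following property.*

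*Let $\Phi_a$ be area-preserving diffeomorphisms of the plane, supported in $\Delta_a$. Let $\eta$ be a smooth $\mathbb R^r$-valued function supported in the concentric ball $U_0$ of half the radius. If $\eta$ and all $\Phi_a-\mathrm{id}$ are sufficiently small in $C^\infty$, there is a $C^\infty$ configuration $\mathbf v'$ such that:*

*(i) $\mathbf v'=\mathbf v$ outside a compact subset of $U$;*

*(ii) $S[\mathbf v']=S[\mathbf v]+\eta$ everywhere;*

*(iii) the fiber of $v_a'$ that enters $U$ with label $y$ leaves with label $\Phi_a(y)$.*

*By tightening the smallness requirement, $\mathbf v'$ can be kept in any given uniform neighborhood of $\mathbf v$.*

Take $\eta=0$. Noise-free data at infinite resolution, together with the exact anatomy outside $U$, then fail to determine the connections. For a weak additional bundle the undetectable change need not be small.

**Corollary 1.** *Under the conditions of Theorem 5, let $v_0,v_0'$ be any smooth, nowhere vanishing, divergence-free fields that agree outside $U_0$. For all small $\epsilon>0$, there is a $\mathbf v'$, equal to $\mathbf v$ outside $U$ and with the same connections, such that $(\mathbf v,\epsilon v_0)$ and $(\mathbf v',\epsilon v_0')$ have the same signal.*

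This is Theorem 5 with $\Phi_a=\mathrm{id}$ and $\eta=\epsilon\{h(v_0)-h(v_0')\}$.

## 6. Discussion

The theorems give the following limits on the number of crossing bundles. The twelve-gradient column applies to the scheme used by Yu et al. (2013).

| Number of gradients | 7 | 8 | 12 | 30 |
|---|---|---|---|---|
| Upper bound on $k$ for a single voxel | 2 | 2 | 4 | 10 |
| Largest $k$ generically identified from the signal field | 3 | 3 | 5 | 14 |
| Largest $k$ covered by Theorems 2 and 3 | 2 | 3 | 5 | 14 |

These are results about an idealized model, and no numerical study is reported. The constants are not explicit and may be large near the exceptional set. Step (iii) of the estimator is a nonconvex problem. We also hold $\sigma$ fixed, whereas smaller voxels are noisier at a fixed scan time.

Several questions remain open.

- Unknown, spatially varying diffusivities add fields that obey no conservation law. We expect each to cost one gradient, but have not proved this.
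- At $r=2k$, nonuniqueness is proved only for analytic configurations.
- Remark 2 shows that $2k+2$ is necessary for (5.1) when $k\le3$. We have not settled larger $k$, or the minimax rate at $r=2k+1$.

## Appendix: Proofs

*Definable* means globally subanalytic. We use the following facts [van den Dries and Miller (1996)].

- Definable sets are closed under first-order constructions, and have finite partitions into definable analytic manifolds.
- A definable set with empty interior has a lower-dimensional closure, which is therefore null.
- Under a definable map, the dimension of a set is at most that of its image plus the largest dimension of the preimage of a point.
- Definable families of nonempty sets have definable selections, and these are analytic off a lower-dimensional set.

The function $h$ is homogeneous and analytic on the sphere, so it and its derivatives are definable. The set $\mathcal B$ will be a finite union of closed definable null sets.

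For a tuple $\theta=(v_1,\dots,v_k)$ of nonzero vectors, put $n_a=v_a/|v_a|$ and

$$
H_a=Dh(v_a),\qquad H(\theta)\delta=\sum_aH_a\delta_a,\qquad \mathcal L(\theta)=\operatorname{span}_{\mathbb R}\{H_1,\dots,H_k\}.
$$

By homogeneity, $H_a$ depends only on $n_a$, and $H_av_a=h(v_a)$ and $D^2h(v_a)[v_a,\cdot]=0$. Dot products of complex vectors are bilinear. Define the algebraic set

$$
Z(\theta)=\{\xi\in\mathbb{CP}^2:\ H(\theta)\text{ is not injective on }(\xi^\perp)^k\}.
$$

### A.1. Generic directions for an arbitrary gradient scheme

Add an index $i=0$ with $\kappa_0=0$ and $c_0=1$; it represents the reference image. For unit $n$, set $q_i=\kappa_i(g_i\cdot n)^2$, $e_i=e^{-q_i}$, $\gamma_i=g_i-(g_i\cdot n)n$, and

$$
A_i=(1+2q_i)n-2\kappa_i(g_i\cdot n)g_i,\qquad
C_i=(1+2q_i)(I-nn^T)+2\kappa_i(2q_i-1)\gamma_i\gamma_i^T.
$$

Then $A_0=n$ and $A_i\cdot n=1$. Differentiation gives

$$
\nabla h_i(n)=e_iA_i-c_iA_0,\qquad \nabla^2h_i(n)=e_iC_i-c_iC_0. \tag{A.1}
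$$

For $i\ne j$, the quadratic form $q_i-q_j$ is nonzero and has rank at most two, so it is not a multiple of $|n|^2$. Hence there is a linear functional $\omega$ on quadratic forms, vanishing on $|n|^2$, such that the numbers $\omega_i=\omega(q_i)$, $0\le i\le r$, are distinct. The *$\tau$-deformation* replaces $e_i(n_a)$ by $\tau^{a\omega_i}e_i(n_a)$ in (A.1). Our use of it is in the spirit of the tropical method of Draisma (2008).

**Lemma 1.** *Let $P$ be a polynomial in the coordinates of $n_1,\dots,n_k$ and the quantities $e_i(n_a)$. If its $\tau$-deformation is nonzero at one point of $(\mathbb S^2)^k$ for one $\tau>0$, then $P\neq0$ off a proper analytic subset of $(\mathbb S^2)^k$.*

*Proof.* We first recall a classical fact. If polynomials $F_j$ on $(\mathbb S^2)^k$ have nonconstant differences, then the $e^{F_j}$ are linearly independent over the rational functions. Otherwise take a shortest relation, and divide so that its first term is $1$. Differentiating along rotations of each factor gives shorter relations, so every term is constant. Thus $e^F$ is rational for a nonconstant polynomial $F$. On a generic rotation orbit, $F$ is a nonconstant Laurent polynomial in the circle variable. Then $e^F$ has an essential singularity, a contradiction.

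Each monomial of $P$ carries a factor $\exp\{-\sum_aQ_a(n_a)\}$ with quadratic forms $Q_a$. The deformation multiplies it by $\tau^{\sum_a a\,\omega(Q_a)}$. Group the monomials whose exponents differ by constants. Within a group the $Q_a$ agree up to multiples of $|n|^2$, so the power of $\tau$ is the same. If $P\equiv0$, each group sums to zero by the fact above, and every deformation of $P$ vanishes. ∎

**Lemma 2.** *Let $\ell_{ia}$ be linear forms on finite-dimensional spaces $V_a$. Suppose that along a sequence $\tau\to\infty$ there are $\delta_a\in V_a$, not all zero, and scalars $\delta_0$ with*

$$
\sum_{a=1}^k\tau^{a\omega_i}\ell_{ia}(\delta_a)=c_i\delta_0,\qquad i=0,\dots,r. \tag{A.2}
$$

*Then, along a subsequence, there are disjoint sets $I_1,\dots,I_k\subset\{0,\dots,r\}$ such that*

$$
\sum_a|I_a|\ge r+1-k, \tag{A.3}
$$

*and such that, whenever $I_a\neq\emptyset$, the limit $\bar\delta_a=\lim\delta_a/|\delta_a|$ exists and $\ell_{ia}(\bar\delta_a)=0$ for all $i\in I_a$.*

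*Proof.* Pass to a subsequence on which each $\delta_a$, $0\le a\le k$, is always zero or has a limiting direction, and on which all the ratios

$$
\tau^{a\omega_i}|\delta_a|\Big/\max_{0\le b\le k}\tau^{b\omega_i}|\delta_b|
$$

converge. Let $D_i$ be the nonempty set of $a$ for which the limit is positive.

Suppose $\omega_i<\omega_j$, $a\in D_i$ and $b\in D_j$. Multiplying the two comparisons shows that $\tau^{(b-a)(\omega_j-\omega_i)}$ stays away from zero, so $a\le b$. Consequently $\sum_i(\max D_i-\min D_i)\le k$, and at least $r+1-k$ of the $D_i$ are singletons.

Divide (A.2) by the maximum above and take limits. The case $D_i=\{0\}$ is impossible since $c_i\ne0$. If $D_i=\{a\}$ with $a\ge1$, then $\ell_{ia}(\bar\delta_a)=0$. Take $I_a=\{i:D_i=\{a\}\}$. ∎

**Lemma 3.** *There is an open dense definable set $G\subset\mathbb R^{3k}$ of tuples of nonzero, pairwise nonparallel vectors with the following properties.*

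*(a) $H(\theta)$ has constant rank on $G$. If $r\ge k$, the vectors $h(v_a)$ are linearly independent.*

*(b) $Z(\theta)$ is empty if $r\ge2k+2$, finite if $r=2k+1$, and a proper subset of $\mathbb{CP}^2$ if $r=2k$.*

*(c) If $r\ge2k+1$, then $D^2h(v_a)[w,\cdot]\in\mathcal L(\theta)$ only if $w\in\mathbb Rv_a$.*

*(d) If $r\ge2k+1$, then $Dh(v')\in\mathcal L(\theta)\setminus\{0\}$ only if $v'$ is parallel to some $v_a$.*

*(e) If $r=2k-1$, then for each $a$ there is a real $\xi\ne0$, orthogonal to $v_a$, such that $H(\theta)$ is injective on $\{\delta:\delta_a\in\mathbb Rv_a,\ \xi\cdot\delta_b=0\text{ for }b\ne a\}$.*

*(f) If $r\le2k$ and $\mu\in\mathbb R^r\setminus\{0\}$, then $\nabla^2(\mu\cdot h)(v_a)\ne0$ for some $a$.*

*Proof. Step 1: general position.* Put $B_{ij}=A_i\times A_j$. The values of $B_{0j}(n)$ span $g_j^\perp$.

For distinct $i,j\ge1$, the values of $B_{ij}$ span $\mathbb R^3$. Indeed, for $n\perp g_i$ we have $B_{ij}=-2\kappa_j(g_j\cdot n)\,n\times g_j$. If $g_i\cdot g_j\ne0$, these values span $g_j^\perp$, and by symmetry we also obtain $g_i^\perp$. If $g_i\perp g_j$, we obtain $g_i$ and $g_j$. In orthonormal coordinates $n=(x_1,x_2,x_3)$ with these as the first two axes, the third component of $B_{ij}$ is $x_1x_2(4\kappa_i\kappa_jx_3^2-2\kappa_i-2\kappa_j)\not\equiv0$.

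Next, $\det(A_i,A_j,A_l)\not\equiv0$ for distinct indices. If $i=0$, or if $n\perp g_i$, it equals

$$
4\kappa_j\kappa_l(g_j\cdot n)(g_l\cdot n)\det(n,g_j,g_l).
$$

After permuting the indices, this settles every case except an orthonormal triple of gradients. For such a triple the determinant is $4(\kappa_i\kappa_j+\kappa_i\kappa_l+\kappa_j\kappa_l)x_1x_2x_3$, up to sign.

By analyticity, generic $(n_1,\dots,n_k)$ therefore has two properties:

- any three of the $A_i(n_a)$ with the same $a$ are linearly independent;
- any family of at most three vectors $B_{ij}(n_a)$, with disjoint pairs $\{i,j\}$ and distinct $a$, is linearly independent.

For the second, choose the vectors successively, starting with the pair containing $0$ if there is one. Fix such a point.

*Step 2: parts (a), (b) and (e).* A kernel vector of the deformed $H$ satisfies (A.2) with

$$
\ell_{ia}(\delta_a)=e_i(n_a)A_i(n_a)\cdot\delta_a,\qquad \delta_0=\sum_an_a\cdot\delta_a.
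$$

If $V_a=\mathbb Cn_a$, then $I_a$ is empty. When this holds for all $a$ and $r\ge k$, (A.3) fails, so the deformed map is injective for large $\tau$. Lemma 1, applied to a minor, gives the independence in (a). Constant rank holds where the rank is maximal.

For (b), suppose that along $\tau\to\infty$ the deformed $H$ has kernel vectors in $(\xi_\tau^\perp)^k$. We may assume $\xi_\tau\to\bar\xi$ in $\mathbb{CP}^2$. By Step 1, $|I_a|\le2$. By (A.3), at least $r+1-2k$ of the $I_a$ are pairs. For such a pair $\{i,j\}$, the vector $\bar\delta_a$ is parallel to $B_{ij}(n_a)$, and hence $\bar\xi\cdot B_{ij}(n_a)=0$.

By Step 1 this is impossible if $r\ge2k+2$. It confines $\bar\xi$ to a fixed finite set if $r=2k+1$, and to finitely many fixed lines if $r=2k$. In the three cases, let $\Lambda$ be the whole plane, a line avoiding the finite set, or a point avoiding the lines. For large $\tau$, the deformed $Z$ misses $\Lambda$.

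By the elimination theorem, the condition that $Z$ meets $\Lambda$ is given by polynomial equations in the entries of $H$. Lemma 1 thus shows that $Z(\theta)\cap\Lambda=\emptyset$ generically. This proves (b), because an algebraic subset of $\mathbb{CP}^2$ that misses a line is finite.

For (e), take $\xi=n_a\times\zeta$ with a fixed real $\zeta\ne0$. Generically, $\xi\cdot B_{ij}(n_b)\ne0$ for all $i\ne j$ and $b\ne a$. With $V_a=\mathbb Cn_a$ and $V_b=\xi^\perp$ we get $I_a=\emptyset$ and $|I_b|\le1$. This contradicts (A.3), and Lemma 1 applies to a minor of the linear system.

*Step 3: part (f).* By adding gradients we may assume $r=2k$. For generic $n$, the matrices $C_0,\dots,C_r$ are pairwise linearly independent. Indeed, on $n^\perp$ the matrix $C_0$ is scalar, while each other $C_i$ has distinct eigenvalues and the eigenvector $\gamma_i$. Distinct $\gamma_i$ are generically neither parallel nor orthogonal.

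Choose two-dimensional spaces $V_a$ of symmetric matrices on which the forms $\ell_{ia}(T)=e_i(n_a)\operatorname{tr}\{C_i(n_a)T\}$ remain pairwise independent. Then $|I_a|\le1$, contradicting (A.3). So the deformation of the map

$$
(T_a)\mapsto\Big(\sum_a\operatorname{tr}\{\nabla^2h_i(n_a)T_a\}\Big)_{i=1}^r
$$

is injective on $\prod_aV_a$ for large $\tau$, and has rank $2k=r$. By Lemma 1 the undeformed map is generically surjective, which is (f).

*Step 4: part (c).* Suppose $D^2h(v_a)[w,\cdot]=\sum_bz_bH_b$. Applying both sides to $v_a$ gives $\sum_bH_b(z_bv_a)=0$. If $z\ne0$, then $Z(\theta)$ contains the line $v_a^\perp$, contrary to (b). Hence $\nabla^2h_1(v_a)w=0$.

By (A.1), both eigenvalues of $\nabla^2h_1(n)$ on $n^\perp$ have the form $(\text{polynomial})\,e_1-c_1$. They are generically nonzero, so $w\in\mathbb Rv_a$.

*Step 5: part (d).* We adapt the classical trisecant argument. Suppose (d) fails on an open set of directions. By definable selection, on a smaller open set where (c) holds we have

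$$
Dh(n')=\sum_az_aDh(n_a). \tag{A.4}
$$

Here $n'$ and $z\neq0$ are analytic functions of $(n_1,\dots,n_k)$, the support of $z$ is constant, and $n'$ is parallel to no $n_a$.

Suppose the support is $\{a\}$. Generically, $\nabla h_i(n_a)$ and $g_i$ span the plane through $n_a$ and $g_i$. Since $\nabla h_i(n')\in\operatorname{span}(n',g_i)$, (A.4) puts $n'$ in that plane. The planes for $i=1,2$ generically meet in $\mathbb Rn_a$, a contradiction.

Suppose instead that the support contains distinct $a,b$. Put $T(n)=\{D^2h(n)[w,\cdot]:w\in\mathbb R^3\}$, a space of dimension at most two. Differentiating (A.4) gives $T(n_a),T(n_b)\subset\mathcal L+T(n')$. By (c), $T(n_a)$ has dimension two modulo $\mathcal L$. Therefore $T(n_b)\subset\mathcal L+T(n_a)$.

Fix all directions except $n_b$. Let $\pi$ be the quotient map by $T(n_a)+\operatorname{span}\{H_l:l\ne b\}$, a space of dimension at most $k+1$. On an open set, the derivatives of $n\mapsto\pi Dh(n)$ are multiples of its value. By analyticity, its whole image lies in a line. Hence the matrices $Dh(n)$, $n\in\mathbb S^2$, span at most $k+2$ dimensions.

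On the other hand, for a fixed unit $\zeta$ the $r$ functions $\zeta\cdot\nabla h_i$ are linearly independent. This follows from (A.1), from $A_i(\zeta)\cdot\zeta=1$, and from the independence of exponentials in the proof of Lemma 1. So the span has dimension at least $r\ge2k+1\ge k+3$, a contradiction.

Each property thus fails only on a definable set with empty interior. Remove the closures of these sets to obtain $G$. ∎

We put into $\mathcal B$ every element of $J$ whose constant term lies outside $G$.

**Lemma 4.** *Let $r\ge2k+1$ and $\theta\in G$, and let $M\notin\mathcal L(\theta)$ be a real $r\times3$ matrix. There is a real $\xi\notin Z(\theta)$ such that $M\xi^\perp\not\subset H(\theta)(\xi^\perp)^k$.*

*Proof.* Suppose the inclusion holds for all real $\xi\notin Z$. Over the connected manifold $\mathbb{CP}^2\setminus Z$, the spaces $H(\xi^\perp)^k$ form a holomorphic subbundle of rank $2k$. By analytic continuation the inclusion holds on all of it. So there are unique linear maps $T_a(\xi):\xi^\perp\to\xi^\perp$, holomorphic in $\xi$, with

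$$
M\delta=\sum_aH_aT_a(\xi)\delta\qquad(\delta\in\xi^\perp).
$$

Call $\delta\in\mathbb C^3\setminus\{0\}$ *good* if the projective line $\delta^\perp$ misses the finite set $Z$. For good $\delta$, the map $\xi\mapsto T_a(\xi)\delta\in\mathbb C^3$ is holomorphic on this compact line, hence constant. The constant is orthogonal to every $\xi$ on the line, so it equals $z_a(\delta)\delta$ for a scalar $z_a(\delta)$.

Given independent good $\delta,\delta'$, take $\xi=\delta\times\delta'$. All but finitely many directions in the plane $\xi^\perp$ are good, so they are eigenvectors of $T_a(\xi)$. Thus $T_a(\xi)$ is scalar and $z_a(\delta)=z_a(\delta')$. Good vectors are dense, so $M=\sum_az_aH_a$. Taking real parts gives $M\in\mathcal L(\theta)$, a contradiction. ∎

### A.2. Counting Taylor coefficients

The next lemma is a form of Cartan's count of formal solutions.

**Lemma 5.** *Let $W\subset\mathbb R^{3k}\times\mathbb R^p$ be a definable analytic manifold of dimension at most $6k$. Consider maps $y=(\mathbf v,\cdot)$ from $\mathbb R^3$ into $W$, and a system $\sum_{j=1}^3\Gamma_j(y)\partial_jy=0$ that includes (3.1) and has definable analytic coefficients. Suppose that for every $y\in W$ there is a real $\xi\ne0$ for which*

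$$
\mathcal N(y,\xi)=\Big\{\dot y\in T_yW:\ \sum_j\xi_j\Gamma_j(y)\dot y=0\Big\}
$$

*has dimension at most $2k-1$. Then one closed definable null subset of $J$ contains $j_0\mathbf v$ for every $C^m$ map into $W$ that solves the system up to $o(|x|^{m-1})$.*

*Proof.* Let $\Sigma_0=W$. For $l\ge1$, let $\Sigma_l$ be the definable set of degree-$l$ Taylor polynomials of maps into $W$ that solve the system up to $o(|x|^{l-1})$. Two elements of $\Sigma_l$ with the same truncation in $\Sigma_{l-1}$ differ by a homogeneous polynomial $P$ of degree $l$. This polynomial takes values in $T_yW$, where $y$ is their common value at $0$, and satisfies $\sum_j\Gamma_j(y)\partial_jP=0$.

Choose coordinates with $\xi=(1,0,0)$ and write $P=\sum_{i=0}^lx_1^iP_i(x_2,x_3)$. The term $P_0$ has at most $6k(l+1)$ free coefficients. Given $P_{i-1}$, the equation determines each of the $l-i+1$ coefficient vectors of $P_i$ modulo $\mathcal N(y,\xi)$. Hence

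$$
\dim\Sigma_l\le\dim\Sigma_{l-1}+6k(l+1)+(2k-1)\,l(l+1)/2.
$$

Summing over $l$ gives

$$
\dim\Sigma_m\le6k\binom{m+2}2+(2k-1)\binom{m+2}3.
$$

The divergence maps onto the polynomials of degree at most $m-1$, so

$$
\dim J=3k\binom{m+2}2+2k\binom{m+2}3.
$$

The second expression exceeds the first by $\binom{m+2}2(m/3-3k)>0$. The closure of the projection of $\Sigma_m$ to $J$ is the required set. ∎

### A.3. Proof of Theorem 1

For $0\le l\le k$, consider the pairs $(\theta,\theta')\in G\times(\mathbb R^3\setminus\{0\})^l$ such that $\sum_ah(v_a)=\sum_bh(v'_b)$ and $\theta'$ is not a relabeling of $\theta$. Partition this set into finitely many definable analytic manifolds $W$. When $l=k$, arrange that on each $W$ the tuple $\theta'$ stays in $G$, or stays in one manifold of dimension less than $3k$.

We check the hypothesis of Lemma 5 for the system $\operatorname{div}v_a=\operatorname{div}v'_b=0$. An element $(\delta,\delta')$ of $\mathcal N$ satisfies

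$$
\delta\in(\xi^\perp)^k,\qquad\delta'\in(\xi^\perp)^l,\qquad H(\theta)\delta=H(\theta')\delta'.
$$

For $\xi$ outside the finite set $Z(\theta)$, $\delta'$ determines $\delta$. It therefore suffices to confine $\delta'$ to a space of dimension at most $2k-1$.

*Case 1: $l<k$.* This is immediate.

*Case 2: $\theta'$ stays in a lower-dimensional manifold.* Then $\delta'$ is orthogonal to a nonzero normal vector $(\nu_b)$. Choose $b$ with $\nu_b\ne0$, and $\xi\notin Z(\theta)$ not parallel to $\nu_b$. The orthogonality is then a nontrivial condition on $(\xi^\perp)^k$.

*Case 3: $\theta'\in G$.* Some $v_b'$ is parallel to no $v_a$. Otherwise the $v_b'$ would be multiples of the $v_a$ in some order, and Lemma 3(a) would force the multiples to be $\pm1$. Also $Dh(v_b')\ne0$, because $h(v_b')\neq0$. By Lemma 3(d), $Dh(v'_b)\notin\mathcal L(\theta)$. Lemma 4 gives a $\xi\notin Z(\theta)$ for which not every $\delta'\in(\xi^\perp)^k$ can occur.

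Add the sets supplied by Lemma 5 to $\mathcal B$.

Now suppose that $\mathbf v'(x)$ is not a relabeling of $\mathbf v(x)$ at some point. The same then holds on a nonempty open set where $\mathbf v$ is regular. Shrink this set so that each $v'_b$ vanishes identically or nowhere, and discard the vanishing fields. The preimages of the manifolds $W$ under $(\mathbf v,\mathbf v')$ are finitely many $F_\sigma$ sets that cover it. By Baire's theorem, one has an interior point $x$. Lemma 5 gives $j_x\mathbf v\in\mathcal B$, a contradiction.

Finally, when the $v_a(x)$ are nonzero and pairwise nonparallel, distinct relabelings of $\mathbf v(x)$ are distinct. The relabeling is then locally constant by continuity. ∎

### A.4. Two differential left inverses

For an $\mathbb R^r$-valued function $\mu$, put

$$
P_{\mathbf v}\mu=\big(v_a\times\operatorname{curl}\{Dh(v_a)^T\mu\}\big)_{a=1}^k.
$$

Inverting an underdetermined operator through a left inverse of its adjoint is an idea of Gromov (1986, Section 2.3.8). Here the required genericity has to come from $\mathbf v$ alone.

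**Lemma 6.** *After enlarging $\mathcal B$, there are linear differential operators $R_{\mathbf v}$, whose coefficients are smooth functions of $j_x\mathbf v\in J\setminus\mathcal B$, such that:*

*(a) if $r\ge2k+1$, then $R_{\mathbf v}\{H(\mathbf v)\mathbf w\}=\mathbf w$ for every smooth configuration $\mathbf w$;*

*(b) if $r=2k-1$, then $R_{\mathbf v}P_{\mathbf v}\mu=\mu$ for every smooth $\mu$.*

*Proof.* (a) Let $W=\{(\theta,w):\theta\in G,\ w\ne0,\ H(\theta)w=0\}$. This is a manifold, possibly empty, because the rank is constant. Impose $\operatorname{div}v_a=\operatorname{div}w_a=0$. Elements $(\delta,\delta')$ of $\mathcal N$ lie in $(\xi^\perp)^{2k}$ and satisfy

$$
\sum_aD^2h(v_a)[w_a,\delta_a]+H(\theta)\delta'=0.
$$

By Lemma 3(a), some $w_a\notin\mathbb Rv_a$. Lemmas 3(c) and 4 give a $\xi\notin Z(\theta)$ for which $\delta$ is confined to a proper subspace of $(\xi^\perp)^k$. Since $\delta$ determines $\delta'$, Lemma 5 applies. Add its set to $\mathcal B$.

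Suppose $\mathbf v$ is regular at $x$ and $H(\mathbf v)\mathbf w$ has zero Taylor polynomial of degree $m$ there. Then $\mathbf w(x)=0$. Otherwise, projecting $\mathbf w$ onto $\ker H(\mathbf v)$ would give a map into $W$ with the same Taylor polynomial, contrary to Lemma 5.

So evaluation at $x$ vanishes on the kernel of the matrix $\Xi(j_x\mathbf v)$ that sends $j_x\mathbf w$ to the Taylor polynomial of $H(\mathbf v)\mathbf w$. Add to $\mathcal B$ the closed definable null set where the rank of $\Xi$ is not locally constant. Off $\mathcal B$, the Moore–Penrose inverse $\Xi^+$ is smooth. Applying $\Xi^+$ and then evaluating at $x$ defines $R_{\mathbf v}$.

(b) Take $W=G\times(\mathbb R^r\setminus\{0\})$ with the system (3.1) and $P_{\mathbf v}\mu=0$. Put $M_a=\nabla^2(\mu\cdot h)(v_a)$. Suppose $\xi\cdot v_a\ne0$ for all $a$, so that the cross product with $v_a$ is injective on $\xi^\perp$. Then

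$$
\mathcal N=\{(\delta,\nu)\in(\xi^\perp)^k\times\mathbb R^r:\ M_a\delta_a+H_a^T\nu\in\mathbb R\xi\text{ for all }a\}.
$$

These are $2k$ conditions on $2k+r$ unknowns. If they are independent, $\dim\mathcal N=r=2k-1$.

A dependence is a nonzero $y\in(\xi^\perp)^k$ with $H(\theta)y=0$ and $M_ay_a\in\mathbb R\xi$ for all $a$. Since $M_av_a=0$ and $\xi\cdot v_a\neq0$, the last condition means $M_ay_a=0$. By Lemma 3(f), there are an index $a$ and a nonzero vector $p$ in the range of $M_a$. Then $p\perp v_a$ and $p\perp y_a$. For $\xi$ not parallel to $p$, it follows that $y$ lies in

$$
V(\xi)=\{y:\ y_a\in\mathbb R(\xi\times p),\ \xi\cdot y_b=0\text{ for }b\ne a\}.
$$

Take $\xi_0\perp v_a$ from Lemma 3(e), moved slightly within $v_a^\perp$ so that it is not parallel to $p$. Then $\xi_0\times p$ is parallel to $v_a$, and $H(\theta)$ is injective on $V(\xi_0)$. It remains injective on $V(\xi)$ for nearby $\xi$, and we may choose such a $\xi$ with all $\xi\cdot v_b\neq0$. For this $\xi$ there is no dependence.

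Lemma 5 now shows that, after enlarging $\mathcal B$, we have $\mu(x)=0$ whenever $\mathbf v$ is regular at $x$ and $P_{\mathbf v}\mu$ has zero Taylor polynomial of degree $m-1$ there. Construct $R_{\mathbf v}$ as in (a). ∎

### A.5. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Write $H(x)=H(\mathbf v^\circ(x))$. We show that every divergence-free $\mathbf w\in L^2(Q)$ satisfies

$$
\|\mathbf w\|_{L^2(Q)}\le C\|H\mathbf w\|_{L^2(Q)}. \tag{A.5}
$$

The first step follows the Nullstellensatz proof of Korn-type inequalities [Smith (1970)].

Fix $x_0\in Q$ and put $H_0=H(x_0)$. By Lemma 3(b), the map $\mathcal D(\xi):\delta\mapsto(\xi\cdot\delta_a)_a$ is injective on the complexified $\ker H_0$ for every complex $\xi\ne0$. By the Nullstellensatz, the ideal of its maximal minors contains all monomials of some degree $l$. Cramer's rule then gives polynomial matrices $K_\nu$, homogeneous of degree $l-1$, with

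$$
\xi^\nu I=K_\nu(\xi)\mathcal D(\xi)\quad\text{on }\ker H_0,\qquad|\nu|=l.
$$

Split $\mathbf w=\mathbf w'+\mathbf w''$ orthogonally, with $\mathbf w'$ taking values in $\ker H_0$. Then $|\mathbf w''|\le C|H_0\mathbf w|$ and $\partial^\nu\mathbf w'=-K_\nu(\partial)\operatorname{div}\mathbf w''$. If $\ker H_0$ is trivial, simply $\mathbf w'=0$.

On the unit cube, the inequality of Nečas (1966) gives

$$
\inf_{\deg p<l}\|f-p\|_{L^2}\le C\sum_{|\nu|=l}\|\partial^\nu f\|_{H^{-l}}.
$$

Apply this to $\mathbf w'$ and rescale. For every cube $Q'\subset Q$ we obtain

$$
\|\mathbf w\|_{L^2(Q')}\le C'\|H_0\mathbf w\|_{L^2(Q')}+\|\Pi_{Q'}\mathbf w\|_{L^2(Q')}.
$$

Here $\Pi_{Q'}$ is the orthogonal projection onto polynomials of degree less than $l$, and $C'$ does not depend on $Q'$.

Take $Q'$ to be a neighborhood of $x_0$ in $Q$ on which $|H(x)-H_0|\le1/(2C')$. Then $H_0$ may be replaced by $H(x)$ at the cost of a factor two. A finite cover of $Q$ gives

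$$
\|\mathbf w\|_{L^2(Q)}\le C\|H\mathbf w\|_{L^2(Q)}+\|\mathcal K\mathbf w\|, \tag{A.6}
$$

where $\mathcal K$ is bounded and has finite rank.

If (A.5) fails, there are divergence-free $\mathbf w_j$ of norm one with $H\mathbf w_j\to0$. A subsequence converges weakly to a divergence-free $\mathbf w$ with $H\mathbf w=0$. Lemma 6(a) extends to distributions by mollification, so $\mathbf w=0$. Then $\mathcal K\mathbf w_j\to0$, contradicting (A.6).

Finally, $S[\mathbf v']-S[\mathbf v]=\bar H(\mathbf v'-\mathbf v)$, where $\bar H=\int_0^1H(\mathbf v+t(\mathbf v'-\mathbf v))\,dt$. Since $|\bar H-H|\le C\epsilon_0$, (A.5) implies (5.1) for small $\epsilon_0$. ∎

*Proof of Theorem 3.* For small $\epsilon$ and $\mathbf v\in\mathcal H_\epsilon$, the $E_i$ are uniformly bounded in $C^s$ and bounded away from zero. The variables $Y_{ij}^2-2\sigma^2$ are independent, with means $E_i(x_j)^2$ and bounded variances. The standard bias and variance bounds for local polynomials, together with $|\sqrt{f_+}-E|\le|f-E^2|/E$, give

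$$
\mathbb E\|\widehat S-S[\mathbf v]\|_{L^2}^2\le CN^{-2s/(2s+3)}.
$$

By minimality, $\|S[\widehat{\mathbf v}]-S[\mathbf v]\|_{L^2}\le2\|\widehat S-S[\mathbf v]\|_{L^2}$. The upper bounds therefore follow from

$$
d(\mathbf v',\mathbf v)\le C\|S[\mathbf v']-S[\mathbf v]\|_{L^2}\qquad(\mathbf v'\in\mathcal C,\ \mathbf v\in\mathcal H_\epsilon). \tag{A.7}
$$

For $\epsilon\le\epsilon_0$, Theorem 2 gives (A.7) whenever a relabeling of $\mathbf v'$ is within $\epsilon_0$ of $\mathbf v^\circ$. This covers $\mathcal C=\mathcal H_\epsilon$.

Now let $s>m$. The members of $\mathcal H$ whose relabelings are all at uniform distance at least $\epsilon_0$ from $\mathbf v^\circ$ form a compact set of $C^m$ configurations. By Theorem 1, their signals stay at $L^2$ distance at least some $2c>0$ from $S[\mathbf v^\circ]$. For small $\epsilon$ they stay at distance at least $c$ from $S[\mathbf v]$. As $d$ is bounded on $\mathcal H$, (A.7) holds for them too.

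For the lower bound, put $\rho=N^{-1/(2s+3)}$ and fix a nonzero smooth divergence-free field $\psi$ supported inside the unit cube. Place of order $\rho^{-3}$ disjoint cubes of side $\rho$ in $Q$, with corners $z_l$. Add to $v_1^\circ$ the field

$$
c\rho^s\sum_l\pm\,\psi\{(x-z_l)/\rho\}.
$$

For small $c$ and large $N$, all these configurations lie in $\mathcal H_\epsilon$, and $d$ equals the $L^2$ distance between them.

Changing one sign produces a squared distance of order $c^2\rho^{2s+3}$. The corresponding Kullback–Leibler divergence is at most that of the Gaussian variables underlying (3.3), which is $O(c^2N\rho^{2s+3})=O(c^2)$. Assouad's lemma [Tsybakov (2009)] gives a risk of order at least $\rho^{-3}\rho^{2s+3}=N^{-2s/(2s+3)}$. ∎

### A.6. Proofs of Theorems 4 and 5

Adding gradients only strengthens these conclusions, with $\eta$ extended by zeros. So we fix extensions of the scheme, add their exceptional sets to $\mathcal B$, and assume $r=2k$ and $r=2k-1$, respectively.

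To construct the labels, take a surface through $x_0$ transverse to $v_a$, with coordinates $(\alpha_a,\beta_a)$ in which the flux form is $d\alpha_a\wedge d\beta_a$. Extend them to be constant along fibers. By (3.1) the flux form is invariant under the flow, so $v_a=\nabla\alpha_a\times\nabla\beta_a$. The labels are analytic when $v_a$ is. Conversely, any pair of functions defines a divergence-free field in this way. With $u=(u_1,\dots,u_k)$, write

$$
\mathcal S(u)=\sum_ah(\nabla\alpha_a\times\nabla\beta_a).
$$

*Proof of Theorem 4.* By Lemma 3(b), choose a real unit $\xi\notin Z(\mathbf v(x_0))$ with all $\xi\cdot v_a(x_0)\ne0$. Use orthonormal coordinates with $x_0=0$ and $\xi=(1,0,0)$.

Varying $\partial_1u_a$ varies $v_a$ by combinations of $\xi\times\nabla\beta_a$ and $\nabla\alpha_a\times\xi$, which form a basis of $\xi^\perp$. Hence the derivative of $\mathcal S$ with respect to $\partial_1u\in\mathbb R^{2k}$ is invertible. By the analytic implicit function theorem, the equation $\mathcal S(u')=S[\mathbf v]$ takes the form

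$$
\partial_1u'=\Psi(x,\partial_2u',\partial_3u').
$$

On $x_1=0$, prescribe the values of $u$, except that $\alpha_1$ is multiplied by $1+\epsilon$. For small $\epsilon\ne0$, the Cauchy–Kovalevskaya theorem gives an analytic solution near $0$. Its configuration satisfies $\xi\cdot v_1'(0)=(1+\epsilon)\,\xi\cdot v_1(0)$, and $\mathbf v'(0)\to\mathbf v(0)$ as $\epsilon\to0$. So for small $\epsilon\neq 0$, $\mathbf v'(0)$ is not a relabeling of $\mathbf v(0)$. ∎

For Theorem 5 we use the following case of the Nash–Gromov implicit function theorem [Gromov (1986), Section 2.3.2, Main Theorem, including its locality property].

> Let $\mathcal S$ be a smooth differential operator on an open set $V\subset\mathbb R^3$. Let $\mathcal A$ consist of the smooth maps whose jets of a fixed order lie in a given open subset of the jet space. Suppose that for $u\in\mathcal A$ the linearization of $\mathcal S$ has a right inverse that is a linear differential operator of fixed order, with coefficients smooth in a jet of $u$ of fixed order. Fix $u\in\mathcal A$, a compact $K\subset V$ and $\rho>0$. If $\hat u-u$ and $f$ are supported in $K$ and sufficiently small in $C^\infty$, there is $u'\in\mathcal A$ with $\mathcal S(u')=\mathcal S(\hat u)+f$, and with $u'=\hat u$ at all points farther than $\rho$ from the support of $f$.

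*Proof of Theorem 5. Step 1: the right inverse.* A variation of the labels changes $v_a$ by $\operatorname{curl}(\dot\alpha_a\nabla\beta_a-\dot\beta_a\nabla\alpha_a)$. The formal adjoint of the linearization of $\mathcal S$ therefore sends $\mu$ to

$$
(\nabla\beta_a\cdot X_a,\ -\nabla\alpha_a\cdot X_a)_{a=1}^k,\qquad X_a=\operatorname{curl}\{Dh(v_a)^T\mu\}.
$$

Since $v_a\times X_a=(\nabla\alpha_a\cdot X_a)\nabla\beta_a-(\nabla\beta_a\cdot X_a)\nabla\alpha_a$, the operator $P_{\mathbf v}$ factors through this adjoint. By Lemma 6(b), the adjoint has a differential left inverse. Taking adjoints gives the required right inverse wherever the configuration is regular.

Let $V$ be a small neighborhood of $x_0$. Let $\mathcal A$ be defined by regularity together with the desired uniform closeness to $\mathbf v$.

*Step 2: changing the connections.* Put $t_a(x)=(x-x_0)\cdot v_a(x_0)$. We may assume that each $(u_a,t_a)$ is a coordinate system on $V$. Every small ball $U$ centered at $x_0$ is strictly convex in each of these systems, because $|x-x_0|^2$ has a nondegenerate minimum. So each fiber that meets $U$ has one entry point and one exit point, both transverse to $\partial U$.

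Choose $\Delta_a$ and $t_0>0$ so that each cylinder $\{u_a\in\Delta_a,\ |t_a|\le t_0\}$ is a full coordinate cylinder inside $U$. Let $\chi$ be smooth, equal to $0$ below $-t_0/2$ and to $1$ above $t_0/2$. Set

$$
\tilde u_a=u_a+\chi(t_a)\,(\Phi_a^{-1}\circ u_a-u_a).
$$

Outside its cylinder, $\tilde u_a$ is locally either $u_a$ or $\Phi_a^{-1}\circ u_a$. Since $\Phi_a$ preserves area, it defines the same field $v_a$ there. Hence

$$
f=S[\mathbf v]+\eta-\mathcal S(\tilde u)
$$

is supported in a fixed compact subset of $U$. It tends to zero in $C^\infty$ with $\eta$ and the $\Phi_a-\mathrm{id}$.

*Step 3: restoring the signal.* Let $\hat u=u+\zeta(\tilde u-u)$, where $\zeta\in C_c^\infty(V)$ equals one near $\bar U$. The implicit function theorem, with small $\rho$, gives $u'\in\mathcal A$ such that $\mathcal S(u')=S[\mathbf v]+\eta$ on $U$ and $u'=\tilde u$ near $\partial U$. Define $\mathbf v'$ by $u'$ in $U$ and set $\mathbf v'=\mathbf v$ elsewhere. This is a smooth configuration satisfying (i) and (ii).

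Since $\mathbf v'$ is regular on $\bar U$, each $u'_a$ is a submersion, and its level curves are the fibers of $v_a'$. At entry points $u_a'=u_a$, and at exit points $u'_a=\Phi_a^{-1}\circ u_a$. For the label $y$ of an entering fiber, the set $\{u_a'=y\}\cap\bar U$ is thus a compact one-dimensional manifold with exactly two boundary points. They are the entry point labeled $y$ and the exit point labeled $\Phi_a(y)$. They must be the ends of one arc, which proves (iii). ∎
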